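\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algorithmic}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Pf}{\mathcal P}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\scout}{\textbf{SCOUT}}

\title{The Optimal Streaming Rate of Every Monotone\\ Non-decomposable Performance Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers for imbalanced data are usually judged by a nonlinear function of their true positive and true negative rates. Narasimhan, Kar and Jain (2015) showed that if this link function is monotone, concave and Lipschitz, then a linear model with concave surrogate rewards can be trained at the rate $T^{-1/2}$, with one update per example and no buffer.

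We remove the concavity and Lipschitz assumptions. For \emph{each} monotone link we determine the optimal trade-off between samples and memory, up to logarithmic factors. It is governed by a geometric quantity that we call the contact number of the link. A single point-update method, \scout, attains the trade-off for all links. The lower bound is information-theoretic and holds for linear models with the hinge reward.

For smooth Lipschitz links with positive partial derivatives, only two rates occur. If a fraction $p\le1/2$ of the examples is positive and $m$ models fit in memory, the optimal rate is $\widetilde\Theta((pT)^{-1/2})$ for quasi-concave links and $\widetilde\Theta((pT)^{-1/2}+(mpT)^{-2/5})$ for all others.
\end{abstract}

\section{Introduction}
When one class is rare, accuracy says little about a classifier. Measures such as the G-mean, the F-measure and the Matthews correlation coefficient (MCC) are used in its place. They apply a nonlinear \emph{link} to the true positive and true negative rates. They are not averages over examples, so stochastic gradient descent does not apply to them directly.

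Narasimhan, Kar and Jain \cite{NKJ} showed that this need not force a learner to store data. Their main theorem \cite[Theorem 4]{NKJ} gives excess error $O(T^{-1/2})$ after $T$ point updates, for any monotone, concave, Lipschitz link. They also state a rate of $\widetilde O(T^{-1/4})$ for the G-mean, which is not Lipschitz, and give a second method for ratios of linear functions. Later streaming methods have largely kept to these two families. The MCC, the Fowlkes--Mallows index and the macro-averaged F-measure belong to neither.

We ask which rate is possible for an arbitrary monotone link, and with how much memory. To each link we attach a \emph{contact number} $M(\gamma)$, which counts the well-separated trade-offs between the two rates that can be near-optimal at the same time. With memory for $m$ models, accuracy $\epsilon$ costs
\begin{equation}\label{eq:T}
\T(\epsilon,m)=\frac1{\epsilon^2}+\frac1m\,\sup_{\gamma\ge\epsilon/10}\frac{M(\gamma)}{\gamma^2}
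\end{equation}
examples. Theorem~\ref{thm:upper} shows that this many suffice, up to logarithms, and Theorem~\ref{thm:lower} shows that this many are necessary. Both statements hold link by link and for every class proportion. The main consequences fall into two groups.

\textbf{Quasi-concave Measures} (Table~\ref{tab}, top). Here $M(\gamma)$ is bounded, and training one model at a time gives the rate $\widetilde O((pT)^{-1/2})$, where $p$ is the proportion of the rare class. This group contains both families of \cite{NKJ}.

\textbf{Other Monotone Measures} (Table~\ref{tab}, bottom). Training one model at a time always gives the rate $\widetilde O((pT)^{-2/5})$, and training $(pT)^{1/4}$ at a time restores $\widetilde O((pT)^{-1/2})$. For every smooth link with positive partial derivatives that is not quasi-concave, the exponents $2/5$ and $1/4$ are optimal. Among such smooth links, quasi-concavity is thus the exact condition under which the buffer-free rate of \cite{NKJ} is possible.

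The results have three limits. As in \cite{NKJ}, they concern rates defined through concave rewards. They are tight only up to logarithms: for a concave Lipschitz link and fixed $p$, our bound exceeds that of \cite{NKJ} by a factor $O(\sqrt{\log T\log\log T})$. Finally, the lower bound uses a specially built convex set of models in polynomially large dimension, and we do not prove it for the Euclidean ball.

\section{Related Works}
Narasimhan, Cotter and Gupta \cite{NCG} extend the primal-dual method of \cite{NKJ} to constraints. Their guarantees need convexity, and their methods for sums of ratios are heuristic. The batch algorithms of \cite{NRT} treat convex and ratio-of-linear losses. Given an estimator of class probabilities, Kot{\l}owski et al.\ obtain online guarantees for concave \cite{K24} and linear-fractional \cite{K26} measures. The latter paper also proves an $\Omega(T^{-1/2})$ lower bound for one such measure.

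The closest result for general links is due to Alabi, Immorlica and Kalai \cite{AIK}. They optimize any Lipschitz function of a few rates with $\mathrm{poly}(1/\epsilon)$ calls to a linear optimizer of tolerance $O(\epsilon^2)$. They do not determine optimal rates or consider memory. Searching over misclassification costs appears in \cite{PUG}, and training several costs at once on a stream appears in \cite{YYYC}. A uniform grid has order $1/\epsilon$ costs and so uses order $\epsilon^{-3}$ examples when they are trained in turn. We choose costs by comparing inner and outer polygons, an idea from the sandwich algorithm \cite{Rote} and from outer approximation \cite{Benson}. Our count of the costs resembles the analysis of optimistic optimization \cite{Munos}.

Memory lower bounds are known for other linear prediction problems \cite{DKS,SSV,BBS} and for finding planted structure \cite{Shamir,DS,GHPS}. We follow the usual reduction from streaming to communication and the direct sum approach to information complexity \cite{BJKS}. The Fisher information estimate in our proof is due to Barnes, Han and \"Ozg\"ur \cite{BHO}. For the passage from Fisher information to mutual information, see \cite{ALPC}. That small discrepancy forces large information was shown for two parties by Braverman and Weinstein \cite{BW}. We prove the versions that we need. To our knowledge, the characterization \eqref{eq:T} and the hard instances behind it are new.

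\section{Problem Setting}
Examples $(x,y)\in\X\times\{\pm1\}$ are i.i.d., with $\X\subset\R^d$. The proportion $p=\Pr[y=+1]$ is known, as in \cite{NKJ}, and we name the classes so that $0<p\le1/2$. Models lie in a compact convex set $\W\subset\R^d$. The reward $r(y,\cdot)$ is concave and $L_r$-Lipschitz, with $|r(y,w^\top x)|\le1$ on $\W\times\X$. Put $G=\max\{1,L_rR_\X R_\W\}$, where $R_\X,R_\W$ are the radii of the two sets, and
\[
P(w)=\E[r(y,w^\top x)\mid y=+1],\qquad N(w)=\E[r(y,w^\top x)\mid y=-1].
\]
A \emph{link} is any function $\Psi:[0,1]^2\to\R$ that is nondecreasing in each argument. We extend it to $\R^2$ by clipping its arguments to $[0,1]$. This includes the setting of \cite{NKJ}, since bounded rewards can be rescaled into $[0,1]$. Write $\Pf(w)=\Psi(P(w),N(w))$ and $\Pf^*=\sup_\W\Pf$.

\begin{defn}[$\epsilon$-optimal Model]
A model $w\in\W$ is \emph{$\epsilon$-optimal} if
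\[
\Psi\Big(P(w)+\frac{\epsilon}{\sqrt p},\;N(w)+\frac{\epsilon}{\sqrt{1-p}}\Big)\ge\Pf^*.
\]
\end{defn}
This notion needs no continuity. It implies $\Pf(w)\ge\Pf^*-\delta_\Psi(\epsilon/\sqrt p)$, where $\delta_\Psi(\tau)=\sup_{u,v}[\Psi(u+\tau,v+\tau)-\Psi(u,v)]$ is the stability function of \cite{NKJ}. For Lipschitz links, $\delta_\Psi(\tau)=O(\tau)$.

We work in standardized coordinates. Let $\sigma_+=\sqrt p$, $\sigma_-=\sqrt{1-p}$, and
\[
R(w)=(\sigma_+P(w),\sigma_-N(w)),\qquad \psi(z_+,z_-)=\Psi(z_+/\sigma_+,z_-/\sigma_-).
\]
Inequalities in $\R^2$ are coordinatewise, and a scalar added to a point is added to both coordinates. So $w$ is $\epsilon$-optimal iff $\psi(R(w)+\epsilon)\ge\Pf^*$. For a \emph{cost} $\theta\in[0,1]$ let $\ip\theta z=\theta z_++(1-\theta)z_-$. For compact convex $S\subset\R^2$ let $h_S(\theta)=\max_{z\in S}\ip\theta z$, and write $z\preceq S$ if $z\le z'$ for some $z'\in S$. By separation, $z\preceq S$ iff $\ip\theta z\le h_S(\theta)$ for all costs $\theta$. The letters $c,C$ denote positive absolute constants.

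\section{Monotone Performance Measures}
\begin{table}[t]
\caption{Examples of links, with $s=pP+(1-p)(1-N)$. The last column gives the optimal accuracy $\epsilon$ with memory for $m$ models, for fixed $p$ and up to logarithms. See Appendix~\ref{app:smooth}.}
\label{tab}
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Name & Expression & Quasi-concave? & Accuracy\\\hline\hline
Min, H-mean, G-mean & $\min\{P,N\}$, $\frac{2PN}{P+N}$, $\sqrt{PN}$ & yes & $T^{-1/2}$\\\hline
F-measure & $\frac{2pP}{p+s}$ & yes & $T^{-1/2}$\\\hline
Macro F-measure & $\frac{pP}{p+s}+\frac{(1-p)N}{2-p-s}$ & yes & $T^{-1/2}$\\\hline
Neyman--Pearson & $P\cdot\mathbf 1(N\ge\alpha)$, $0<\alpha<1$ & yes & $T^{-1/2}$\\\hline\hline
MCC & $(P+N-1)\sqrt{\frac{p(1-p)}{s(1-s)}}$ & no & $T^{-1/2}+(mT)^{-2/5}$\\\hline
Fowlkes--Mallows & $P\sqrt{p/s}$ & no & $T^{-1/2}+(mT)^{-2/5}$\\\hline
\end{tabular}
\end{table}

The points dominated by some $R(w)$ form a convex set. A level curve of a general link can come close to this set in many places, and a learner has to examine each of them. The next definition counts these places.

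\begin{defn}[Contact Number]
A finite set $Z\subset\R^2$ is a \emph{$\gamma$-contact set} if
\begin{itemize}
\item[(C1)] each $z\in Z$ has a cost $\theta_z$ with $\ip{\theta_z}{z-z'}\ge\gamma$ for all $z'\in Z\setminus\{z\}$, and
\item[(C2)] $\psi(z'-5\gamma)<\psi(z)$ for all $z\in Z$ and $z'\in\conv Z$.
\end{itemize}
The \emph{contact number} $M(\gamma)$ is the largest size of a $\gamma$-contact set.
\end{defn}
Condition (C1) makes each point a pronounced vertex of $\conv Z$, and (C2) makes it nearly optimal there. The contact number depends only on $\Psi$ and $p$.

\begin{lem}\label{lem:contact}
Every link has $M(\gamma)\le34+\sqrt{\frac{\sqrt p}{2\gamma}\ln\frac1\gamma}$ for $\gamma\le\sqrt p$, and $M(\gamma)\le32$ for $\gamma>\sqrt p$. If $\Psi$ is quasi-concave on $[0,1]^2$, then $M(\gamma)\le42$ for all $\gamma$.
\end{lem}
The proof is in Appendix~\ref{app:contact}.

\subsection{A Stochastic Method for Optimizing Monotone Performance Measures}
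Our method reads the data only through a routine $\textsc{Run}(\theta,\gamma)$, which is projected stochastic gradient ascent on $\ip\theta{R(w)}$. The routine returns its average iterate $\bar w$ and a point $a\in[-1,1]^2$ computed from the observed rewards. With high probability,
\begin{equation}\label{eq:run}
a\le R(\bar w),\qquad \ip\theta a\ge\max_{w\in\W}\ip\theta{R(w)}-\gamma .
\end{equation}
Appendix~\ref{app:upper} gives the details. Up to $m$ calls form a \emph{batch}: they run side by side on the same fresh examples. During the search we discard the models and keep only the triples $(\theta,\gamma,a)$.

Let $\eta$ be the largest power of two that is at most $\epsilon/5$, and let $\Gamma=(\eta\mathbb Z)^2\cap[-1,1]^2$. The calls made so far define the following objects.
\begin{itemize}
\item $\In$ is the convex hull of $(-1,-1)$ and the returned points, and $g_z(\theta)=\ip\theta z-h_\In(\theta)$.
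\item $\Out$ is the set of $z$ with $\ip\theta z\le\ip\theta a+\gamma$ for every stored triple.
\item The current level is $v=\max\{\psi(z+\eta):z\in\Gamma,\ z\preceq\In\}$.
\item A point $z\in\Gamma\cap\Out$ is \emph{undecided} if $\psi(z+\eta)>v$.
\end{itemize}
At scale $\gamma$, an interval of costs is \emph{active} if it contains a $\theta$ with $g_z(\theta)>2\gamma$ for some undecided $z$.

\begin{algorithm}[t]
\caption{\scout: Stochastic Cost-sensitive OUTer approximation}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Link $\Psi$, accuracy $\epsilon$, number $m$ of simultaneous runs
\FOR{$\gamma=\frac12,\frac14,\dots,\eta$}
\STATE $\Theta\leftarrow\{0,1\}$; call $\textsc{Run}(0,\gamma)$ and $\textsc{Run}(1,\gamma)$; update $\In,\Out,v$
\WHILE{some interval between consecutive elements of $\Theta$ is active}
\STATE Call $\textsc{Run}(\theta,\gamma)$ at the midpoints $\theta$ of all such intervals, $m$ at a time
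\STATE Add these midpoints to $\Theta$; update $\In,\Out,v$
\ENDWHILE
\ENDFOR
\STATE $\hat z\leftarrow\arg\max\{\psi(z+\eta):z\in\Gamma,\ z-2\eta\preceq\In\}$; let $f(a)=(a_+-a_-)-(\hat z_+-\hat z_-)$
\STATE $(\theta_0,\theta_1)\leftarrow(0,1)$; $(w^i,a^i)\leftarrow\textsc{Run}(\theta_i,\eta)$ for $i=0,1$
\STATE If $f(a^0)\ge0$, \textbf{return} $w^0$. If $f(a^1)\le0$, \textbf{return} $w^1$.
\WHILE{$\theta_1-\theta_0>\eta/4$}
\STATE $\theta\leftarrow(\theta_0+\theta_1)/2$; $(w,a)\leftarrow\textsc{Run}(\theta,\eta)$; $i\leftarrow\mathbf 1(f(a)>0)$; $(\theta_i,w^i,a^i)\leftarrow(\theta,w,a)$
\ENDWHILE
\STATE \textbf{return} $(1-\lambda)w^0+\lambda w^1$, where $\lambda\in[0,1]$ solves $f((1-\lambda)a^0+\lambda a^1)=0$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} first locates a good pair of rates $\hat z$ and then trains a model that reaches it. It only compares values of $\Psi$, and it does not need to know $M(\gamma)$. Its planning steps are scans of the $O(\epsilon^{-2})$ points of $\Gamma$, whose cost does not depend on $d$.

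\subsection{Convergence Analysis for \scout}
\begin{thm}\label{thm:upper}
Let $\Psi$ be any link, $0<\epsilon\le\sqrt p$, $m\ge1$ an integer and $0<\delta\le1/2$. With probability at least $1-\delta$, \scout\ returns an $\epsilon$-optimal model after one pass over at most
\[
CG^2\,\ln\frac1\epsilon\,\ln\frac K\delta\,\Big(\frac1{\epsilon^2}+\frac1m\sum_\gamma\frac{M(\gamma)}{\gamma^2}\Big)=\widetilde O\big(G^2\,\T(\epsilon,m)\big)
\]
examples. Here $K=C\ln(1/\epsilon)\sum_\gamma(1+M(\gamma))$, and the sums run over the powers of two in $(\epsilon/10,1/2]$. The method takes at most $m$ gradient steps per example, and it stores $O(m)$ models and $O(K)$ scalars.
\end{thm}
The proof is in Appendix~\ref{app:upper}. Its central step shows that the active intervals of any one round yield a contact set. The appendix also shows that $\widetilde O(md+K)$ bits of memory suffice. Note that $K=\widetilde O(\epsilon^{-1/2})$ for every link.

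Taking $\epsilon=\tau\sqrt p$ in Lemma~\ref{lem:contact} gives $p\,\T(\epsilon,m)=\widetilde O(\tau^{-2}+\tau^{-5/2}/m)$. Solving for $\tau$ puts the theorem in the form used in \cite{NKJ}.

\begin{cor}\label{cor:rate}
Treat $G$ as a constant. For every link, \scout\ run with a budget of $T$ examples and a suitable $\epsilon$ returns a model that, with probability at least $1-\delta$, satisfies
\[
\Pf(w)\ge\Pf^*-\delta_\Psi\Big(\widetilde O\big((pT)^{-1/2}+(mpT)^{-2/5}\big)\Big).
\]
If $\Psi$ is quasi-concave, the second term can be dropped, even for $m=1$.
\end{cor}

Theorem~\ref{thm:upper} also sharpens the two other stochastic guarantees of \cite{NKJ}. For the G-mean, $\tau\sqrt p$-optimality gives $\Pf(w)^2\ge(\Pf^*)^2-2\tau$. The excess error is thus at most $\min\{\sqrt{2\tau},2\tau/\Pf^*\}$, with $\tau=\widetilde O((pT)^{-1/2})$. For the F-measure, the factor $\ln^4(1/\epsilon)$ in the sample bound from the proof of \cite[Theorem 9]{NKJ} becomes $\ln(1/\epsilon)$.

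\subsection{A Matching Lower Bound}
A \emph{hinge problem} is an instance of our setting with $r(y,\hat y)=\min\{1,y\hat y\}$ and $R_\X,R_\W\le3$. A \emph{$q$-pass algorithm with $S$ bits} reads the same $T$ examples in order $q$ times, keeps $S$ bits between examples, and outputs a model in $\W$. It knows $\Psi$, $p$, $\X$, $\W$ and the current time. Its computation is unrestricted, and it has free access to a random tape.

\begin{thm}\label{thm:lower}
Let $\Psi$ be any non-constant link, $\epsilon\le c\sqrt p$, $d\ge2000\,\epsilon^{-3}$ and $m,q\ge1$. Suppose a $q$-pass algorithm with $md$ bits returns an $\epsilon$-optimal model, with probability at least $1/2$, on every hinge problem with dimension $d$ and proportion $p$. Then
\[
T\ge c\,\T(\epsilon,qm).
\]
\end{thm}
With $q=1$, this matches Theorem~\ref{thm:upper} up to logarithms. The proof, in Appendix~\ref{app:lower}, attaches a hidden vector to each point of a contact set. Exactly one of the vectors belongs to a fixed code, and only its point can be attained by a model. We show that recognizing a codeword from noisy copies takes $\Omega(d)$ bits of information about that vector. An algorithm with $md$ bits can therefore test only $O(m)$ of the points per $\gamma^{-2}$ examples.

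\section{Smooth Performance Measures}
Call a link \emph{regular} if it is continuous on $[0,1]^2$, and is twice continuously differentiable with positive partial derivatives on $(0,1)^2$. For these links the lower bound is explicit, and it holds for the excess error itself.

\begin{thm}\label{thm:smooth}
Let $\Psi$ be regular. There are constants $c_\Psi,C_\Psi>0$ such that, if $pT\ge C_\Psi$, $d\ge C_\Psi T^{3/2}$ and $m,q\ge1$, then for every $q$-pass algorithm with $md$ bits there is a hinge problem on which, with probability at least $3/4$,
\[
\Pf^*-\Pf(w)\ \ge\ c_\Psi\cdot\begin{cases}(pT)^{-1/2}&\text{if $\Psi$ is quasi-concave,}\\ (pT)^{-1/2}+(qmpT)^{-2/5}&\text{otherwise.}\end{cases}
\]
\end{thm}
The proof is in Appendix~\ref{app:smooth}. By Corollary~\ref{cor:rate}, these are the optimal one-pass rates of all regular Lipschitz links, up to logarithms. The MCC and the Fowlkes--Mallows index are regular, and are Lipschitz outside any neighbourhood of the corners where their denominators vanish. Their value at those corners is zero. For fixed $p$, Theorem~\ref{thm:upper} therefore gives them excess error $\widetilde O(T^{-1/2}+(mT)^{-2/5})$ whenever $\Pf^*$ is at least a positive constant.

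\appendix
\section{Proof of Lemma~\ref{lem:contact}}\label{app:contact}
Let $Z$ be a $\gamma$-contact set. Its subsets are also $\gamma$-contact sets. By (C1), the difference of two points of $Z$ has one coordinate at least $\gamma$ and the other at most $-\gamma$. We can therefore order the points as $z^1,z^2,\dots$ so that
\[
\alpha_i:=z^{i+1}_+-z^i_+\ge\gamma,\qquad \beta_i:=z^i_--z^{i+1}_-\ge\gamma .
\]
Write $\theta_i=\theta_{z^i}$. The function $\ip\theta{z^{i+1}-z^i}=\alpha_i-(1-\theta)(\alpha_i+\beta_i)$ increases with $\theta$, and (C1) gives
\begin{equation}\label{eq:slopes}
(1-\theta_i)(\alpha_i+\beta_i)\ge\alpha_i+\gamma,\qquad(1-\theta_{i+1})(\alpha_i+\beta_i)\le\alpha_i-\gamma .
\end{equation}
So the $\theta_i$ increase. For a fixed $\theta$, the value $\ip\theta{z^i}$ rises by at least $\gamma$ from $i$ to $i+1$ if $\theta\ge\theta_{i+1}$, and falls by at least $\gamma$ if $\theta\le\theta_i$. We record two facts.

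\medskip\noindent\textbf{Fact 1.} \emph{We have $\ip{\theta_i}{z^i-z^j}\ge|i-j|\gamma$. For any cost $\theta$ and integer $k\ge1$, at most $2k$ points of $Z$ have $\ip\theta z>h_{\conv Z}(\theta)-k\gamma$.}

Both claims follow from the rises and falls just described, which account for all steps but at most one.

\medskip\noindent\textbf{Fact 2.} \emph{At most $32$ points of $Z$ lie outside $Q_\gamma=[0,\sigma_+-\gamma]\times[0,\sigma_--\gamma]$.}

Suppose that six points have $z_+<0$, or that six have $z_+\ge\sigma_++5\gamma$. Two of the six satisfy $z'_-\ge z_-+5\gamma$. The first coordinates of $z'-5\gamma$ and $z$ are clipped to the same value. Hence $\psi(z'-5\gamma)\ge\psi(z)$, contradicting (C2). In addition, at most six points have $\sigma_+-\gamma<z_+<\sigma_++5\gamma$. This gives at most $16$ exceptions for the first coordinate, and the second is symmetric.

\medskip
If $\gamma>\sqrt p$, then $Q_\gamma$ is empty and $|Z|\le32$. Otherwise, discard the points outside $Q_\gamma$ and suppose that $k\ge3$ remain. By \eqref{eq:slopes},
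\[
1-\theta_{i+1}\le(1-\theta_i)\frac{\alpha_i-\gamma}{\alpha_i+\gamma}\le(1-\theta_i)e^{-2\gamma/\alpha_i},\qquad 1-\theta_{k-1}\ge\frac{\gamma}{\beta_{k-1}}\ge\gamma .
\]
Thus $\sum_{i\le k-2}2\gamma/\alpha_i\le\ln(1/\gamma)$. Since $\sum_i\alpha_i\le\sqrt p$, the Cauchy--Schwarz inequality gives $(k-2)^2\le\sqrt p\ln(1/\gamma)/(2\gamma)$.

Now let $\Psi$ be quasi-concave and suppose $k\ge11$. The difference $z^i_+-z^i_-$ increases with $i$, so the segment from $z^1$ to $z^{11}$ contains a point $z'=z^6-t$ with $t\in\R$. By Fact 1, $t=\ip{\theta_6}{z^6-z'}\ge5\gamma$. Then $\psi(z^6-5\gamma)\ge\psi(z')\ge\min\{\psi(z^1),\psi(z^{11})\}$, contradicting (C2). So $k\le10$ and $|Z|\le42$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{A single run}
For a failure probability $\delta'$, set
\[
\Lambda=\ln\frac4{\delta'},\qquad n=\Big\lceil\frac{CG^2\Lambda}{\gamma\min\{\gamma,\sqrt p\}}\Big\rceil,\qquad \nu=\frac{R_\W}{L_rR_\X\sqrt{2n+\Lambda/p}} .
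\]
Let $\hat R_t(w)\in\R^2$ have $r(y_t,w^\top x_t)/\sigma_{y_t}$ in coordinate $y_t$ and zero in the other, so that $\E\hat R_t(w)=R(w)$. Starting anywhere in $\W$, $\textsc{Run}(\theta,\gamma)$ takes $n$ projected supergradient steps
\[
w_{t+1}=\operatorname{Proj}_\W\big(w_t+\nu\nabla_w\ip\theta{\hat R_t(w_t)}\big).
\]
It returns $\bar w=\frac1n\sum_tw_t$ and $a=\frac1n\sum_t\hat R_t(w_t)-\gamma/4$, with $a$ clipped to $[-1,1]^2$.

\begin{lem}\label{lem:run}
The output satisfies \eqref{eq:run} with probability at least $1-\delta'$.
\end{lem}
\begin{proof}
The weight $b_t$ of example $t$ is $\theta/\sigma_+$ or $(1-\theta)/\sigma_-$, according to its label. So $\E b_t^2\le1$ and $pb_t^2\le1$. Then $\E e^{pb_t^2}\le e^{2p}$, and $\sum_tb_t^2\le2n+\Lambda/p$ except with probability $e^{-\Lambda}$. On this event the regret of gradient ascent \cite{Zink} is at most
\[
\frac{2R_\W^2}\nu+\frac\nu2L_r^2R_\X^2\sum_tb_t^2\le\frac52G\sqrt{2n+\Lambda/p}\le\frac{n\gamma}8 .
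\]
Let $w_\theta$ maximize $\ip\theta{R(w)}$. Consider the two coordinates of $\hat R_t(w_t)-R(w_t)$, and $\ip\theta{R(w_\theta)-\hat R_t(w_\theta)}$. These are martingale differences, with conditional variance at most $1$ and size at most $2/\sqrt p$. By Freedman's inequality \cite{Freedman}, each has average at most $\sqrt{2\Lambda/n}+2\Lambda/(n\sqrt p)\le\gamma/8$, except with probability $e^{-\Lambda}$.

Before clipping, concavity of $R$ now gives $a\le R(\bar w)-\gamma/8$, and the regret bound gives $\ip\theta a\ge\ip\theta{R(w_\theta)}-\gamma/2$. Since $R(\bar w)\in[-1,1]^2$, clipping can only raise a coordinate to $-1$, which preserves \eqref{eq:run}.
\end{proof}

\emph{Finite precision.} Round the iterates and their running average to an $R_\W n^{-3}$-net of $\W$, whose points take $O(d\ln n)$ bits. Round the reward sums to multiples of $n^{-3}$. Each rounding adds $O(R_\W^2n^{-3})$ to $\|w_{t+1}-w_\theta\|^2$ in the regret analysis, and the average moves by $O(R_\W n^{-2})$ in total. The estimates above change by $O(G/n)$, which the spare $\gamma/8$ absorbs.

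Give each call in a batch the failure probability $\delta/(2k^2)$, where $k$ counts all calls up to the end of that batch. These probabilities sum to at most $\delta$. From now on, assume that every call satisfies \eqref{eq:run}. Then $R(\W)\subseteq\Out$, and by concavity each point of $\In$ is dominated by some $R(w)$.

\subsection{The search}
As the algorithm proceeds, $\In$ and $v$ grow and $\Out$ shrinks. So the undecided set shrinks and each $g_z$ decreases. In particular, an inactive interval stays inactive during its stage.

When stage $\gamma$ ends, every undecided $z$ has $g_z\le2\gamma$ on $[0,1]$, which means $z-2\gamma\preceq\In$. Hence, throughout each stage $\gamma$,
\begin{equation}\label{eq:inv}
z-4\gamma\preceq\In\quad\text{for every undecided }z .
\end{equation}
For the first stage this holds because $z-2\le(-1,-1)$.

\begin{lem}
Stage $\gamma$ has at most $\log_2(2/\gamma)$ rounds of its while loop, and each round has at most $M(\gamma)$ active intervals.
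\end{lem}
\begin{proof}
Let $z$ be undecided. The function $g_z$ is concave and $4$-Lipschitz. Since $z\in\Out$, we have $g_z\le\gamma$ on $\Theta$. So intervals of length at most $\gamma/2$ are inactive. The active intervals of round $i$ have length $2^{1-i}$, which proves the first claim.

Fix the start of a round. For each active interval choose a cost $\theta_j$ in it and an undecided $z^j$ with $g_{z^j}(\theta_j)>2\gamma$. The concave function $g_{z^j}$ is at most $\gamma$ at both ends of this interval and is larger inside. It is therefore at most $\gamma$ everywhere outside the interval. For $k\ne j$ we get
\[
\ip{\theta_j}{z^j-z^k}=g_{z^j}(\theta_j)-g_{z^k}(\theta_j)>\gamma .
\]
So the points $z^j+\eta$ are distinct and satisfy (C1).

Let $z'$ lie in their convex hull. By \eqref{eq:inv} and $\eta\le\gamma$, we have $z'-5\gamma\le a$ for some $a\in\In$. Round $a$ down to $a^\circ\in\Gamma$. Then $a^\circ\preceq\In$, and
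\[
\psi(z'-5\gamma)\le\psi(a^\circ+\eta)\le v<\psi(z^j+\eta)\quad\text{for all }j .
\]
This is (C2).
\end{proof}

Take any $w^*\in\W$ and round $R(w^*)$ down to $z^*\in\Gamma\cap\Out$. If $z^*$ is undecided at the end of the search, then $z^*-2\eta\preceq\In$. Otherwise $\psi(z^*+\eta)\le v$. In both cases $\psi(\hat z+\eta)\ge\psi(z^*+\eta)\ge\Pf(w^*)$. Hence
\begin{equation}\label{eq:target}
\psi(\hat z+\eta)\ge\Pf^* .
\end{equation}

\subsection{Recovering the model}
Let $t=\hat z-2\eta$. Since $t\preceq\In$, every later call has $\ip\theta{a-t}\ge-\eta$. Note that $f(a)$ is the first coordinate of $a-t$ minus the second. If the algorithm returns in step 10, the corresponding point therefore satisfies $a\ge t-\eta$.

Otherwise the bisection maintains $f(a^0)\le0<f(a^1)\le4$. At its end,
\[
\ip{\theta_0}{a^1-t}=\ip{\theta_1}{a^1-t}-(\theta_1-\theta_0)f(a^1)\ge-2\eta .
\]
So $a=(1-\lambda)a^0+\lambda a^1$ has $\ip{\theta_0}{a-t}\ge-2\eta$. The two coordinates of $a-t$ are equal, and thus $a\ge t-2\eta$.

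In all cases the returned model has $R(w)\ge a\ge\hat z-4\eta$, by concavity. It is $\epsilon$-optimal by \eqref{eq:target} and $5\eta\le\epsilon$.

It remains to count examples. Stage $\gamma$ makes $O((1+M(\gamma))\ln\frac1\epsilon)$ calls in $O((1+M(\gamma)/m)\ln\frac1\epsilon)$ batches. Recovery makes $O(\ln\frac1\epsilon)$ calls. So there are at most $K$ calls, and $\Lambda=O(\ln(K/\delta))$. A batch with $\gamma\le\sqrt p$ uses $O(G^2\Lambda/\gamma^2)$ examples. A batch with $\gamma>\sqrt p\ge\epsilon$ uses $O(G^2\Lambda/(\gamma\epsilon))$, and at such scales $M(\gamma)\le32$. Summing over the stages proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The two terms of $\T$ come from the following two lemmas.

\begin{lem}\label{lem:samples}
Let $z\in[0,\sigma_+]\times[0,\sigma_-]$, $\epsilon\le c\sqrt p$, $d\ge\epsilon^{-2}$ and $T\le c\epsilon^{-2}$. For any algorithm, even with unlimited memory, there is a hinge problem in which some $w^*$ has $R(w^*)=z$, while the output has $R(w)\le z-2\epsilon$ with probability at least $3/4$.
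\end{lem}

\begin{lem}\label{lem:memory}
There is an absolute constant $M_0$ such that the following holds. Let $Z\subset Q_\gamma$ be a $\gamma$-contact set of size $M\ge M_0$, let $d\ge2\gamma^{-3}$, $m,q\ge1$, and $T\le cM/(qm\gamma^2)$. For any $q$-pass algorithm with $md$ bits there is a hinge problem in which some $R(w^*)$ dominates a point of $Z$, while the output has $R(w)+15\gamma\preceq\conv Z$ with probability at least $3/4$.
\end{lem}

We first deduce the theorem. Since $\Psi$ is not constant, some integer $k\ge1$ has $\psi((k-1)\epsilon,(k-1)\epsilon)<\psi(k\epsilon,k\epsilon)$. The point $z$ with $z_y=\min\{k\epsilon,\sigma_y\}$ then has $\psi(z-\epsilon)<\psi(z)$. A model with $R(w)\le z-2\epsilon$ is not $\epsilon$-optimal in the problem of Lemma~\ref{lem:samples}. Hence $T\ge c\epsilon^{-2}$.

Next let $\gamma\ge\epsilon/10$. If $M(\gamma)<M_0+64$, the bound just proved already gives $T\ge cM(\gamma)/\gamma^2$. Otherwise, Fact 2 gives a contact set in $Q_\gamma$ of size at least $\max\{M_0,M(\gamma)/2\}$. A model with $R(w)+15\gamma\preceq\conv Z$ is not $10\gamma$-optimal in the problem of Lemma~\ref{lem:memory}, by (C2). Hence $T\ge cM(\gamma)/(qm\gamma^2)$, and the theorem follows.

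In both constructions we describe $\tilde x=yx$, so that the reward is $\min\{1,w^\top\tilde x\}$. Given its label, an example is \emph{plain} or a \emph{probe}, each with probability $1/2$.

\subsection{Proof of Lemma~\ref{lem:samples}}
This is the standard argument with unseen coordinates. Let $k_y=\lfloor\sigma_y^2/(64\epsilon^2)\rfloor$ and draw independent uniform signs $\zeta_{y,i}$ for $i\le k_y$. Models are $w=(1,u_+,u_-)$ with $u_y\in[-k_y^{-1/2},k_y^{-1/2}]^{k_y}$, padded with zeros to dimension $d$.

A plain example is $\tilde x=(2z_y/\sigma_y-1,0,0)$. A probe has first coordinate $1-k_y^{-1/2}$, the entry $\zeta_{y,i}$ at a uniform position $i$ of block $y$, and zeros elsewhere. All margins lie in $[-1,1]$, so
\[
R_y(w)=z_y-\frac{\sigma_y}{2\sqrt{k_y}}(1-\chi_y),\qquad\chi_y=k_y^{-1/2}\sum_i\zeta_{y,i}u_{y,i}.
\]
Some model has $\chi_+=\chi_-=1$. Given the sample, the unseen signs are uniform and independent of the output. The output therefore has $\E|\chi_y|\le T\sigma_y^2/k_y+k_y^{-1/2}\le1/16$, for small $c$. With probability at least $3/4$, both $\chi_y$ are at most $1/2$, and then $R(w)\le z-2\epsilon$. The same holds for some fixed choice of the signs. \qed

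\subsection{Finding a hidden codeword}
Fix $\kappa=10^{-6}/16$ and $\rho=\sqrt\kappa/2$. A \emph{code} is a list $\C$ of $\lceil e^{\kappa D}\rceil$ nonzero vectors in $\R^D$. Let $V\in\R^{M\times D}$ have independent rows $v_1,\dots,v_M$. Under $\Pr_0$, all rows are standard Gaussian. Under $\Pr_j$, row $j$ is instead uniform on $\C$.

There are $M$ players. Player $b$ holds $Y_b=\rho V+g_b$, where the $g_b$ are independent standard Gaussian matrices. The players may use public and private coins. They write $H$ bits on a blackboard, whose contents determine each next speaker. The transcript $\Pi$ determines a guess $\hat J$.

\begin{lem}\label{lem:code}
Let $M\ge M_0$ and $D\ge M^3$. There is a code with $\E_{v\sim\C}(\|v\|^2/D-1)^2\le6/D$ such that every protocol with $H\le\kappa MD/1000$ has $\frac1M\sum_j\Pr_j[\hat J=j]\le1/10$.
\end{lem}
\begin{proof}
\textbf{Step 1: a code that product tests cannot detect.}
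For measurable $f:\R^D\to[0,1]$ let $\tilde f(v)=\E f(\rho v+g)$, with $g$ standard Gaussian. We find a code such that, for all $f_1,\dots,f_M$,
\begin{equation}\label{eq:fool}
\E_{v\sim\C}\prod_b\tilde f_b(v)\ \ge\ \E_{v\sim\mathcal N(0,I)}\prod_b\tilde f_b(v)-\Delta,\qquad\Delta=9M^{3/2}e^{-\kappa D/4}.
\end{equation}
Draw the codewords $c_i$ as independent standard Gaussians. We have $\tilde f(v)=\E[f(g)L_v(g)]$, where $L_v(g)=\exp(\rho v^\top g-\rho^2\|v\|^2/2)$ and $\E L_v(g)^2=e^{\rho^2\|v\|^2}$. Suprema over $f$ may thus be taken over a countable $L^2$-dense family. For independent uniform signs $\zeta_i$,
\[
\E\sup_f\frac1{|\C|}\sum_i\zeta_i\tilde f(c_i)\le\E\Big\|\frac1{|\C|}\sum_i\zeta_iL_{c_i}\Big\|_{L^2}\le\sqrt{\frac{(1-2\rho^2)^{-D/2}}{|\C|}}\le e^{-\kappa D/4}.
\]
Maurer's inequality \cite{Maurer} states that, for an $\ell$-Lipschitz function $\phi$ on Euclidean space and any class of vector-valued maps $F$,
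\[
\E\sup_F\sum_i\zeta_i\phi(F(c_i))\le\sqrt2\,\ell\;\E\sup_F\sum_{i,b}\zeta_{ib}F_b(c_i).
\]
The product of the coordinates is $\sqrt M$-Lipschitz on $[0,1]^M$, and it extends to $\R^M$ by clipping. By symmetrization, the expected supremum of the Gaussian mean minus the code mean in \eqref{eq:fool} is at most $2\sqrt2M^{3/2}e^{-\kappa D/4}$. This supremum is nonnegative. Also $\E(\|c_i\|^2/D-1)^2=2/D$. By Markov's inequality, \eqref{eq:fool} and the norm condition each fail with probability at most $1/3$. Fix a code that satisfies both.

\medskip\textbf{Step 2: little is revealed about a typical row.}
Fix the public coins to their best value, and work under $\Pr_0$. Let $Y^j$ collect row $j$ of all the players' inputs, and let $V_{-j}$ be $V$ without row $j$. Put $I_j=I(Y^j;\Pi\mid V_{-j})$, in nats. We claim that
\begin{equation}\label{eq:info}
\textstyle\sum_jI_j\le H .
\end{equation}
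By the chain rule, $I_j\le I(v_j;\Pi\mid V_{-j})+I(Y^j;\Pi\mid V)$. The $Y^j$ are independent given $V$, so the second terms sum to at most $H\ln2$.

For the first terms, let $A_\pi(V)=\Pr[\Pi=\pi\mid V]$. As a Gaussian convolution, this function is either identically zero or smooth and positive. We omit transcripts of the first kind. The Gaussian log-Sobolev inequality \cite{Gross} states that $\E[A\ln A]-\E A\ln\E A\le\frac12\E[\|\nabla A\|^2/A]$. Apply it to $A_\pi$ as a function of $v_j$, and sum over $\pi$ and $j$. Since $\nabla A_\pi=\rho A_\pi\sum_b\E[g_b\mid V,\Pi=\pi]$, we get
\[
\sum_jI(v_j;\Pi\mid V_{-j})\le\frac12\E\sum_\pi\frac{\|\nabla A_\pi\|_F^2}{A_\pi}=\frac{\rho^2}2\,\E\Big\|\sum_b\E[g_b\mid V,\Pi]\Big\|_F^2 .
\]
Given $V$ and a prefix of the transcript, the players' inputs are independent, and the next bit changes only the conditional law of the speaker's input. So the martingales $\E[g_b\mid V,\Pi_{\le k}]$ start at zero, and only one of them moves at each step $k$. Orthogonality of martingale increments gives
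\[
\E\Big\|\sum_b\E[g_b\mid V,\Pi]\Big\|_F^2=\sum_b\E\big\|\E[g_b\mid V,\Pi]\big\|_F^2 .
\]
For a standard Gaussian vector $g$ and an event $E$, Jensen's inequality gives $\exp(x^\top\E[g\mid E])\le e^{\|x\|^2/2}/\Pr[E]$ for all $x$. Hence $\|\E[g\mid E]\|^2\le2\ln(1/\Pr[E])$. Apply this to $g=(g_1,\dots,g_M)$ and $E=\{\Pi=\pi\}$, given $V$. The last display is then at most twice the conditional entropy of $\Pi$, and so at most $2H\ln2$. Altogether $\sum_jI_j\le(1+\rho^2)H\ln2\le H$.

\medskip\textbf{Step 3: little information cannot expose a codeword.}
Fix $j$ and $V_{-j}$. The rows other than $j$ of the inputs, together with the private coins, are independent across players. They are independent of $Y^j$ and have the same law under $\Pr_0$ and $\Pr_j$. Under both laws, therefore,
\[
\Pr[\Pi=\pi\mid V_{-j},Y^j]=F_\pi(Y^j)=\prod_bf_{b,\pi}(Y^j_b),\qquad0\le f_{b,\pi}\le1 .
\]
Let $\bar F_\pi=\Pr_0[\Pi=\pi\mid V_{-j}]$ and $\omega=\kappa D/8$. Call $(\pi,Y^j)$ \emph{typical} if $e^{-MD}\le F_\pi(Y^j)\le e^\omega\bar F_\pi$.

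Under $\Pr_0$, the lower inequality fails with probability at most $2^He^{-MD}$. Averaged also over $V_{-j}$, the variable $\ln(F_\Pi(Y^j)/\bar F_\Pi)$ has mean $I_j$. Its negative part has mean at most $1$, because $x\ln(1/x)\le1$. Thus
\[
\Pr\nolimits_0[\text{not typical}]\le2^He^{-MD}+(I_j+1)/\omega .
\]
For each $\pi$, consider the disjoint cells
\[
\{Y^j:\ e^{-k_b-1}<f_{b,\pi}(Y^j_b)\le e^{-k_b}\text{ for all }b\},\qquad k\in\{0,\dots,MD\}^M .
\]
They cover the typical values of $Y^j$. If a cell contains a typical value, then $e^{-\sum_bk_b}\le e^{\omega+M}\bar F_\pi$. The function $F_\pi$ times the indicator of the cell equals $e^{-\sum_bk_b}$ times a product of $[0,1]$-valued functions, one per player. Apply \eqref{eq:fool} to each such cell and sum:
\[
\Pr\nolimits_j[\Pi=\pi\mid V_{-j}]\ge\Pr\nolimits_0[\Pi=\pi,\text{ typical}\mid V_{-j}]-\bar F_\pi(MD+1)^Me^{\omega+M}\Delta .
\]
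Sum over the transcripts with $\hat J\ne j$, average over $V_{-j}$ and $j$, and use \eqref{eq:info}. This gives
\[
\frac1M\sum_j\Pr\nolimits_j[\hat J=j]\le\frac1M+2^He^{-MD}+\frac{H/M+1}{\omega}+9M^{3/2}\big(e(MD+1)\big)^Me^{-\kappa D/8}.
\]
Here $H/(M\omega)\le0.008$. Everything else on the right tends to zero as $M\to\infty$, uniformly over $D\ge M^3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:memory}}
Throughout, $M_0$ is a sufficiently large absolute constant. Let $Z=\{z^1,\dots,z^M\}$ and $D=d-M-3$. The first coordinates of the points are $\gamma$-separated in $[0,\sqrt p-\gamma]$, so $M\gamma\le\sqrt p$. Hence $D\ge d/2\ge\gamma^{-3}\ge M^3$ and $D^{-1/2}\le\gamma/2$. Take the code of Lemma~\ref{lem:code}, and set
\[
U=\conv\{v/\|v\|:v\in\C\},\qquad B=3\cdot10^5,\qquad s_y=B\gamma/\sigma_y\le B/M .
\]

\textbf{The instance.} For a probability vector $\lambda\in\R^M$ let $z^\lambda=\sum_j\lambda_jz^j$ and $\ell_y(\lambda)=2(z^\lambda_y+\gamma)/\sigma_y-1\in[-1,1]$. The models are
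\[
\W=\{(1,\ell_+(\lambda),\ell_-(\lambda),\lambda,u):\ \lambda\text{ a probability vector},\ u\in U\}.
\]
This set is compact and convex, with radius at most $\sqrt5$. A plain example is the coordinate vector that selects $\ell_y(\lambda)$. A probe depends on a hidden matrix $V$. It draws uniform $\xi\in\{\pm1\}^M$ and standard Gaussian $g\in\R^D$, and sets
\[
X=s_yV^\top\xi+g,\qquad \tilde x=\Big(1,\,0,\,0,\,\frac{s_y}2\xi,\,-\operatorname{Proj}\frac X{2\sqrt D}\Big),
\]
where $\operatorname{Proj}$ is the projection onto the unit ball. Since $s_y^2M\le B^2/M\le1/8$, we have $\|\tilde x\|\le3$, and all rewards lie in $[-1,1]$. Neither $\W$ nor the instance space depends on $V$.

Draw $J$ uniformly from $\{1,\dots,M\}$, and draw $V$ from $\Pr_J$. Call $(J,V)$ \emph{good} if
\begin{equation}\label{eq:good}
\|VV^\top/D-I\|_F\le1/B,\qquad v_j^\top u\le\sqrt D/2000\quad\text{for all }u\in U,\ j\ne J .
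\end{equation}
Each entry of $VV^\top/D-I$ has second moment at most $6/D$. So the first condition fails with probability at most $6B^2M^2/D$. By a Gaussian tail bound, the second fails with probability at most $M|\C|e^{-2\kappa D}$. The pair is therefore good with probability at least $19/20$.

\medskip\textbf{The rates of a model.} Fix a good pair, and put $\mu=Vu/\sqrt D\in\R^M$. Without the projection, the margin of a probe would be
\[
1+\frac{s_y}2(\lambda-\mu)^\top\xi-\frac{u^\top g}{2\sqrt D}.
\]
The last term has mean absolute value at most $1/(2\sqrt D)$. By \eqref{eq:good}, $\|s_yV^\top\xi\|^2\le2s_y^2MD\le D/4$. So the projection changes the margin, on average, by at most
\[
\frac{\E\max\{\|g\|-\sqrt D,0\}}{2\sqrt D}\le\frac{\E\big|\|g\|^2-D\big|}{2D}\le\frac1{\sqrt{2D}} .
\]
Let $\Phi=\E_\xi|(\lambda-\mu)^\top\xi|$, and note that $\|\lambda-\mu\|_\infty\le\Phi\le\|\lambda-\mu\|_2$. As $\xi$ is symmetric, the mean reward of a probe is within $2/\sqrt D$ of $1-s_y\Phi/4$. Averaging with the plain examples gives, for both labels $y$,
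\begin{equation}\label{eq:rates}
\Big|R_y(w)-\Big(z_y^\lambda+\gamma-\frac{B\gamma}8\Phi\Big)\Big|\le\frac1{\sqrt D}\le\frac\gamma2 .
\end{equation}
For $\lambda=e_J$ and $u=v_J/\|v_J\|$, the first condition in \eqref{eq:good} gives $\|\lambda-\mu\|_2\le2/B$. This model has $R(w^*)\ge z^J$, by \eqref{eq:rates}.

We claim that every model with $\lambda_J\le1/2$ has $R(w)+15\gamma\preceq\conv Z$. There are two cases.
\begin{enumerate}
\item Some $j\ne J$ has $\lambda_j\ge1/1000$. Then $\Phi\ge\lambda_j-\mu_j\ge1/2000$, and \eqref{eq:rates} gives $R(w)\le z^\lambda-17\gamma$.
\item Every $j\ne J$ has $\lambda_j<1/1000$. Fix a cost $\theta$. By Fact 1, at most $136$ points of $Z$ have $\ip\theta z>h_{\conv Z}(\theta)-68\gamma$. Their total weight is at most $1/2+0.136<3/4$. So $\ip\theta{z^\lambda}\le h_{\conv Z}(\theta)-17\gamma$. As $\theta$ was arbitrary, $z^\lambda+17\gamma\preceq\conv Z$. Finally, $R(w)\le z^\lambda+3\gamma/2$ by \eqref{eq:rates}.
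\end{enumerate}

\textbf{From an algorithm to a protocol.} Split the stream into consecutive blocks of $n_0=\lfloor\rho^2/(16B^2\gamma^2)\rfloor$ examples, the last possibly shorter. For small $c$ there are at most $M$ blocks. Player $b$ generates block $b$ as follows.

The player draws the labels $y_t$, the types, and sign vectors $\xi_t$ for $t\le n_0$, and forms the $n_0\times M$ matrix $A$ with rows $s_{y_t}\xi_t^\top$. If $\|A\|\le\rho$ in operator norm, the player draws a fresh standard Gaussian matrix $g'$ and computes
\[
AY_b/\rho+(I-AA^\top/\rho^2)^{1/2}g' .
\]
Given $A$ and $V$, this is $AV$ plus a standard Gaussian matrix. Its rows thus have exactly the joint law of the vectors $X$ required for the probes. If $\|A\|>\rho$, the player uses arbitrary examples.

The matrix $A^\top A$ is a sum of independent positive semidefinite terms of norm at most $L=B^2/M$. Its mean is $\bar\mu I$, with $\bar\mu=2n_0B^2\gamma^2\le\rho^2/8$. The matrix Chernoff bound \cite[Theorem 1.1]{Tropp} gives $\Pr[\|A^\top A\|\ge t]\le M(e\bar\mu/t)^{t/L}$ for $t\ge\bar\mu$. Take $t=\rho^2$ and sum over the players. The simulated stream can then be coupled to a true stream, except with probability $M^2e^{-\rho^2M/B^2}\le1/20$.

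The players run the algorithm, writing its state on the blackboard whenever the stream moves to another player. The last player announces an index $\hat J$ that maximizes $\lambda_j$ in the output. If there is only one block, no state is written. In all cases the number of bits is at most
\[
2q\,md\,T/n_0+\lceil\log_2M\rceil\le\kappa MD/1000,
\]
for small $c$. By Lemma~\ref{lem:code}, the output on a true stream has $\lambda_J>1/2$ with probability at most $1/10+1/20$. So with probability at least $4/5$, the pair $(J,V)$ is good and $\lambda_J\le1/2$. Some fixed good pair then has $\lambda_J\le1/2$ with probability at least $4/5$, and it gives the required problem. \qed

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
Constants with a subscript depend only on $\Psi$. Apply Lemma~\ref{lem:samples} with $z=(\sigma_+/2,\sigma_-/2)$ and $\epsilon=\sqrt{c/T}$. Then $\Pf^*\ge\Psi(\frac12,\frac12)$, while $\Pf(w)\le\Psi(\frac12-2\epsilon/\sqrt p,\frac12)$ with probability at least $3/4$. Since $\partial_P\Psi(\frac12,\frac12)>0$, the excess error is at least $c_\Psi(pT)^{-1/2}$.

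It remains to treat a link that is not quasi-concave, in the case $(qmpT)^{-2/5}\ge(pT)^{-1/2}$. By continuity, the open square contains a segment on which $\Psi$ has equal values $v$ at the two ends and a smaller value somewhere between. By strict monotonicity and the implicit function theorem, the ends are joined by a level curve $N=\varphi(P)$ of class $C^2$, with $\varphi'<0$. The segment passes strictly below this curve, so $\varphi$ is not convex. Hence $\varphi''\le-c_1<0$ on some compact interval of positive length.

Take $M$ equally spaced points $P_j$ in this interval, and let $z^j=(\sigma_+P_j,\sigma_-\varphi(P_j))$. The function $|\varphi'(P_j)|P+N$ is larger at the $j$th point of the curve than at the others, by at least $c_2/M^2$. In standardized coordinates its two coefficients sum to at most $C_1/\sqrt p$. So (C1) holds with
\[
\gamma=c_3\sqrt p/M^2 .
\]
For large $M$ the points lie in $Q_\gamma$. Their convex hull lies on or below the level curve. In the original coordinates it also lies in a fixed compact subset of the open square, near which $\partial_P\Psi$ is bounded away from zero. Every $z'$ in the hull therefore has $\psi(z'-5\gamma)\le v-c_4/M^2$, which gives (C2).

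Choose $M=\lceil C_2(qmpT)^{1/5}\rceil$. Then $T\le cM/(qm\gamma^2)$. Also $\gamma\ge c_5T^{-1/2}$, so $d\ge2\gamma^{-3}$. Lemma~\ref{lem:memory} gives a problem with $\Pf^*\ge v$ on which $\Pf(w)\le v-c_4/M^2$ with probability at least $3/4$. This proves the theorem. \qed

\subsection{The entries of Table~\ref{tab}}
Expressions of the form $0/0$ are read as $0$. The links in the first row are concave. The F-measure is a ratio of linear functions, and the nonempty superlevel sets of the Neyman--Pearson link are rectangles. For the macro F-measure put $u=p+s$. Its value is at least $v$ iff $2pP\ge(2v-1)u+(1-v)u^2$, which is a convex condition for $v\le1$. All these links are thus quasi-concave.

The derivative of the MCC in $P$ has the sign of $(1-s)(1-N)+sN>0$, and the derivative in $N$ is positive by symmetry. For the Fowlkes--Mallows index, the derivative in $P$ has the sign of $s-pP/2>0$, and the derivative in $N$ is positive because $s$ decreases in $N$. Continuity at the corners follows from $|P+N-1|\le\min\{s,1-s\}/p$ and $P\le s/p$. So both links are regular.

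Their level curves at positive levels are $P+N-1=k\sqrt{s(1-s)}$ and $P=k\sqrt s$, with $k>0$. These are strictly concave graphs over $s$, in affine coordinates. The midpoint of two points on such a curve has a smaller value of the link, so neither link is quasi-concave. The construction above gives $M(\gamma)=\Omega(\gamma^{-1/2})$ for both, for fixed $p$. The last column of the table now follows from Lemma~\ref{lem:contact} and Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\end{document}
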